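# A square law for PAC-Bayesian reconstruction guarantees for VAEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds certify the reconstruction loss of a variational autoencoder (VAE) at the price of a KL divergence in weight space. We show that this price is quadratic, up to a logarithm, in the information that the reconstruction must carry, whenever the prior is rotation-invariant in the first or the last layer. Centred Gaussian priors are the main example. The lower bound holds for every distribution of binary images, every posterior, and every width and depth. It is asymptotically attained, leading constant included. With such a prior, $n$ images of $D$ pixels cannot certify a loss more than about $\sqrt{2n\log D}$ nats below the entropy of the data. On an explicit family, KL attenuation learns from order $D$ images while certificates need order $D^2$, and a scale-mixture prior lowers this to $D\log D$.

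## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014) maps an image $\mathbf x$ to a random code $\mathbf z\sim q_\phi(\cdot|\mathbf x)$ and decodes it with a likelihood $p_\theta(\cdot|\mathbf z)$. Training normally penalises the reconstruction loss by the rate, a KL divergence on the code. Chérief-Abdellatif, Shi, Doucet and Guedj (2022), henceforth CSDG, penalise the weights instead. Their objective has the shape
$$
\underbrace{\widehat R(Q)}_{\text{training reconstruction loss}}+\underbrace{\sqrt{\mathrm{KL}(Q\|\Pi)/n}}_{\text{price of the weights}},
$$
for a Gaussian posterior $Q$ and a Gaussian prior $\Pi$, and its value bounds the test loss.

Their experiments leave a question open. A prior centred at zero gives good reconstruction and a small generalisation gap, provided the penalty is heavily attenuated during training. The certificate is then vacuous. CSDG suggest a tradeoff between reconstruction and tightness, and ask what is gained by learning the prior. Could a better optimiser, a richer posterior or a larger network give good certificates from the centred prior? We prove that none of these helps until the sample size is roughly the square of the information to be reconstructed.

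**Related work.** Later guarantees for VAEs are upper bounds. Mbacke et al. (2023) treat a fixed decoder, and Futami and Fujisawa (2025) treat vector-quantised codes. Lower bounds on weight-space information, such as those of Livni and Moran (2020) and Livni (2023), construct a hard data distribution. Ours apply to each distribution.

Picard-Weibel et al. (2025) show that a good certificate requires enough prior mass on low-risk predictors. We bound that mass for autoencoders. Coker et al. (2022) prove that mean-field posteriors with odd activations revert to the prior as the width grows, whereas we restrict neither posterior nor width. Closest in spirit are Achille and Soatto (2018), who bound the information in the activations by the information in the weights, for a log-uniform prior and multiplicative log-normal noise. We know of no earlier quadratic inequality of this kind for arbitrary posteriors.

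Rotation invariance is a classical source of sample-size lower bounds for learning algorithms (Ng, 2004; Li et al., 2021). Our obstruction concerns certification, and it is present at sample sizes where the learner already succeeds.

**Our approach.** We pass $k$ images through one draw of the weights. Under a good posterior, the outputs carry $kI$ nats about the inputs, where $I$ is the information per image. Under an invariant prior they carry at most about $\frac12k^2\log D$ nats. The KL divergence must cover the difference, and optimising over $k$ gives about $I^2/(2\log D)$.

The triangular reduction that we use is known from non-coherent multiple-antenna channels (Marzetta and Hochwald, 1999). Dominating a family of laws by one finite measure is the device of Shtarkov (1987), which Drmota et al. (2024) combine with hyperplane counting for logistic regression.

**Summary of our contributions.** We prove (i) a quadratic lower bound on the KL divergence, which applies separately to the encoder and decoder terms of CSDG; (ii) a floor on both averaged and derandomised certificates; (iii) sharpness of the leading constant; and (iv) the suggested tradeoff, on an explicit family and throughout the range $D\ll n\ll D^2$.

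## 2 NOTATION AND BACKGROUND

The sample consists of $n\ge8$ independent images from a distribution $\mathcal D$ on $\{0,1\}^D$ with entropy $H$. Logarithms are natural, $u_+=\max(u,0)$, and $\lambda=\log(D+1)$.

### 2.1 Variational autoencoders

We use only two properties of a VAE with parameters $\omega=(\phi,\theta)$.

- The encoder sees $\mathbf x$ only through $A\mathbf x$, where $A$ is its first weight matrix.
- The decoder outputs logits $\mathbf y=W\mathbf h+\mathbf b$, where $W\in\mathbb R^{D\times m}$ is its last weight matrix. The vector $\mathbf h$ is any measurable function of $\mathbf x$, the latent noise and the parameters other than $W$.

As in CSDG, the likelihood $p_{\mathbf y}$ is a product of Bernoulli laws with means $\psi(y_j)$, where $\psi$ is the sigmoid clamped to $[p_0,1-p_0]$. We assume $0<p_0\le1/4$. The loss in nats is
$$
L(\omega,\mathbf x)=\mathbb E[-\log p_{\mathbf y}(\mathbf x)]\le\Lambda:=D\log(1/p_0),
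$$
with expectation over the latent noise. Its mean over $\mathbf x\sim\mathcal D$ is $L(\omega)$, and the mean of that over $\omega\sim Q$ is $L(Q)$. The rescaled risk is $R=L/\Lambda$, with empirical version $\widehat R$. The constant decoder $\mathbf y=0$ has loss $D\log2\le\Lambda/2$.

The rate-distortion function of the data is
$$
\mathsf I(r)=\inf\{I(\mathbf x;\mathbf y):\ \mathbb E[-\log p_{\mathbf y}(\mathbf x)]\le r\},
$$
where the infimum runs over all channels from $\mathbf x\sim\mathcal D$ to $\mathbf y\in\mathbb R^D$. Cross-entropy dominates conditional entropy, so $\mathsf I(r)\ge H-r$ (see Alemi et al., 2018).

### 2.2 PAC-Bayes certificates and invariant priors

Fix $\delta\in(0,1)$, put $c_n=\log(2\sqrt n/\delta)$, and let $\mathrm{kl}$ be the binary KL divergence. For a prior independent of the sample and any learnt posterior $Q\ll\Pi$, with probability at least $1-\delta$,
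$$
n\,\mathrm{kl}(\widehat R\|R)\le C+c_n. \tag{1}
$$
This holds in two forms.

- *Averaged* (Maurer, 2004): the risks are those of $Q$, and $C=\mathrm{KL}(Q\|\Pi)$.
- *Derandomised* (Rivasplata et al., 2020): the risks are those of one draw $\omega\sim Q$, and $C=\log\frac{dQ}{d\Pi}(\omega)$.

The *certificate* $B$ is the largest $R\in[0,1]$ satisfying (1), or $0$ if there is none. Theorem 3.2 of CSDG gives a derandomised certificate. The McAllester and quadratic bounds are at least the averaged certificate. So is the objective in their Theorem 3.1,
$$
J_1(Q)=\widehat R(Q)+\sqrt{\frac{K_\phi+c_n}{2n}}+\sqrt{\frac{K_\theta+c_n}{2n}}.
$$
Here $Q=\mathcal N(\phi,s_\phi^2I)\otimes\mathcal N(\theta,s_\theta^2I)$, and $K_\phi,K_\theta$ are the KL divergences of its factors from their isotropic Gaussian priors. The attenuated objective $J_\alpha$ multiplies the squared distances to the prior means by $\alpha$.

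We call $\Pi$ **input-invariant** if it is unchanged by $A\mapsto AO$ for every orthogonal $O$. We call it **output-invariant** if it is unchanged by $W\mapsto WO$ for every orthogonal $O$. Each condition concerns a single layer, and the prior on the other parameters may even be tailored to $\mathcal D$. The zero-mean prior of CSDG has both properties.

A prior may also depend on a seed independent of the sample. We then write $\bar\Pi$ for its average over the seed. An isotropic Gaussian prior centred at a standard Gaussian initialisation, with any layerwise scales, has an average with both properties.

Our main object is the price of reconstruction level $r$:
$$
K_\Pi(r)=\inf\{\mathrm{KL}(Q\|\Pi):L(Q)\le r\}.
$$

## 3 LIMITS OF RECONSTRUCTION GUARANTEES FOR VAES

For an integer $N\ge1$, define
$$
S_t(N)=\sum_{i=0}^t\binom Ni,\qquad \Psi_N(u)=\sum_{t\ge1}\big(u-\log S_t(N)\big)_+.
$$
For $0<u\le N$,
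$$
\Psi_N(u)\ge\frac{(u-\log(N+1))_+^2}{2\log(N+1)},\qquad
\Psi_N(u)\ge\frac{u^2}{16\log(eN/u)}-\frac u2. \tag{2}
$$
All proofs, including that of (2), are in the supplementary material.

**Theorem 3.1.** *Let $\mathcal D$ be any distribution and $r\ge0$.*

*(i) If $\Pi$ is input-invariant, then*
$$
K_\Pi(r)\ge\frac{(\mathsf I(r)-\lambda)_+^2}{2\lambda}.
$$

*(ii) If $\Pi$ is output-invariant, then*
$$
K_\Pi(r)\ge\Psi_D(H-r), \tag{3}
$$
*and, for every integer $T\ge1$,*
$$
K_\Pi(r)\ge\Psi_{DT}\big(\mathsf I(r+\Lambda/T)\big). \tag{4}
$$

Width, depth and latent dimension do not appear. When $H-r$ is a fixed fraction of $D$, (2) and (3) give a price of at least a constant times $D^2$, with no logarithmic loss. Conditioning $\Pi$ on low loss shows that $\Pi(L\le r)\le e^{-K_\Pi(r)}$, so a random network then reaches level $r$ with probability $e^{-\Omega(D^2)}$.

The two terms of $J_1$ obey the theorem separately. For a product posterior $Q_\phi\otimes Q_\theta$ and the zero-mean prior, apply (i) to $\Pi_\phi\otimes Q_\theta$ and (ii) to $Q_\phi\otimes\Pi_\theta$. This bounds $K_\phi$ and $K_\theta$ individually, so removing either term would leave a quadratic price.

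The next result turns the price into a limit on certificates.

**Theorem 3.2.** *For any learning algorithm, any possibly random prior, either form of certificate and any $r\in[0,\Lambda/2]$,*
$$
\Pr(\Lambda B\le r)\le\delta+\delta\exp\big(2nr/\Lambda-K_{\bar\Pi}(r)\big).
$$
*In particular, if $\bar\Pi$ is input- or output-invariant, then with probability at least $1-2\delta$,*
$$
\Lambda B>H-\lambda-\sqrt{2n\lambda}.
$$

For such priors, taking $r=H/2$ gives a sample-size requirement. If $H\ge4\lambda$ and $n\le H\Lambda/(32\lambda)$, a loss of $H/2$ is certified with probability at most $2\delta$.

For the posteriors that CSDG use, the logarithm becomes an additive term.

**Theorem 3.3.** *Suppose the encoder has $N_\phi$ parameters, prior $\mathcal N(0,\sigma_\phi^2I)$ and posterior $\mathcal N(\phi,s_\phi^2I)$. Suppose also that the encoder and decoder are independent under $Q$. Then*
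$$
\mathsf I(L(Q))\le\lambda+0.403\sqrt{N_\phi\big(e^{2K_\phi/N_\phi}-1\big)}.
$$

When $K_\phi\ll N_\phi$, this requires $K_\phi$ to be at least about $3(\mathsf I-\lambda)_+^2$. The MNIST experiments of CSDG have $D=784$, $p_0=0.005$, $n=60000$ and $N_\phi\ge314000$. An averaged certificate that beats the constant decoder forces
$$
K_\phi\le-n\log\Big(1-\frac{\log2}{\log200}\Big)<8413.
$$
With the zero-mean prior, the certified VAE therefore reconstructs no better than the best channel carrying 60 nats per image.

CSDG also centre the prior at a draw from a clamped normal law, without specifying the clamp. Clamping breaks rotation invariance. We treat the common convention of truncation at two standard deviations.

**Theorem 3.4.** *Suppose that under $\bar\Pi$ the matrix $W$ is independent of the other parameters and has independent entries distributed as $\tau\xi+\sigma\xi'$. Here $\xi$ is standard normal conditioned on $[-2,2]$, and $\xi'$ is an independent standard normal. Then (3) and (4) hold for $\bar\Pi$ with the arguments of $\Psi$ reduced by $0.16D$.*

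For uniform images and $r\le D/2$, the price is still $\Omega(D^2)$.

## 4 EXAMPLES

Two examples show that the constant in (3) is optimal and that learning can be far cheaper than certification.

### 4.1 Setup

Let $D=dM$ and index the pixels by $(i,j)\in\{1,\dots,d\}\times\{1,\dots,M\}$. The VAE has latent dimension $d$, with
$$
\mathbf z\sim\mathcal N(A\mathbf x+\mathbf c,I_d),\qquad \mathbf y=W\mathbf z+\mathbf b.
$$
We consider two distributions.

- **Bars:** $x_{ij}=\mathbf 1\{j\le a_i\}$, where the $a_i$ are independent and uniform on $\{1,\dots,M\}$. Here $H=d\log M$.
- **Copies:** $x_{ij}=\beta_i$, where the $\beta_i$ are independent fair bits.

### 4.2 Results

**Theorem 4.1.** *Consider bars with $d,M\ge2$ and $p_0\le1/(2M)$. There is an output-invariant prior for which*
$$
\binom d2\log M-5d^2\ \le\ \Psi_D(H-4d)\ \le\ K_\Pi(4d)\ \le\ \binom d2\log(7M)+\log2.
$$

The ratio of the two sides of (3) thus tends to $1$ as $M\to\infty$, uniformly in $d$. Over output-invariant priors, neither the logarithm nor the leading constant can be improved.

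For the second example, let $R_0=\log(1-p_0)/\log p_0$. This is the smallest rescaled loss that the clamp allows.

**Theorem 4.2.** *Consider copies. Fix $M\ge1$, $p_0$, $\delta$ and $\varepsilon\in(0,1)$, and let $d\to\infty$. Set*
$$
\gamma=\max\{2\log(1/p_0),\sqrt{20/\varepsilon}\},\qquad \sigma^2=\frac1{\gamma^2(D+1)},
$$
*and define $J_\alpha$ using the prior $\mathcal N(0,\sigma^2I)$.*

*(a) Suppose $n/D^2\to0$. For large $d$, every minimiser of $J_1$ has loss above $(1-\varepsilon)D\log2$. Moreover, for any architecture, any learner and any prior with output-invariant average, $\Lambda B>(1-\varepsilon)D\log2$ with probability at least $1-2\delta$.*

*(b) Suppose $n/D\to\infty$. A minimiser $Q$ of $J_{1/D}$ satisfies*
$$
\mathbb E\,R(Q)\le R_0+\varepsilon+o(1),\qquad \mathbb E|R(Q)-\widehat R(Q)|=O(\sqrt{D/n}).
$$

*(c) Suppose $n/D^2\to\infty$. Then $\min J_1\le R_0+\varepsilon+o(1)$.*

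*(d) Suppose $n/(D\log D)\to\infty$. Give the parameters independent priors*
$$
(1-1/D)\,\mathcal N(0,\sigma^2)+(1/D)\,\mathcal N(0,1).
$$
*Then the best averaged certificate is at most $R_0+\varepsilon+o(1)$.*

For $D\ll n\ll D^2$, parts (a) and (b) exhibit the behaviour that CSDG observed. The attenuated learner reconstructs almost optimally and has a vanishing gap, yet no posterior has a certificate appreciably below the loss of the constant decoder.

Part (c) shows that their Gaussian posteriors already achieve the optimal order $D^2$ for this prior. Part (d) gains a factor of order $D/\log D$ by changing the prior to a scale mixture of the kind used by Blundell et al. (2015). This prior uses no data and no knowledge of which pixels are copies.

## 5 CONCLUSION

With a prior that is rotation-invariant at either end of the network, the KL price of reconstruction is quadratic in the reconstructed information, up to a logarithm. This identifies one benefit of learning the prior mean: it breaks both symmetries. Our bounds do not apply to the learnt priors behind the non-vacuous certificates of CSDG, or to networks that are convolutional at both ends.

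Two limits should be noted. At the size of MNIST, the bounds for arbitrary posteriors are numerically weak, and only Theorem 3.3 gives a substantial restriction. Also, the prior in Theorem 4.1 is not Gaussian. For the centred isotropic Gaussian prior, arbitrary posteriors and $H\ll D$, we do not know whether the logarithm can be removed.

**Societal impact.** This work is mathematical. Its practical use is to indicate when a vacuous certificate reflects the prior rather than overfitting.

# Supplementary material

## A PROOF OF THEOREM 3.1

### A.1 Two lemmas

A *readout* is a possibly randomised function $V=F(\mathbf y)$ of the logits. Given images $\mathbf x_{1:k}$, draw one $\omega\sim Q$ and process all $k$ images with it. Use fresh latent noise and fresh readout randomness for each image. Let $P_Q(\cdot|\mathbf x_{1:k})$ be the law of $V_{1:k}$. Let $I_Q(\mathbf x;V)$ be the mutual information for a single image $\mathbf x\sim\mathcal D$, with $\omega$ integrated out.

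**Lemma A.1.** *Suppose a measure $\nu$ of total mass $Z<\infty$ satisfies $P_\Pi(\cdot|\mathbf x_{1:k})\le\nu$ for all $\mathbf x_{1:k}$. Then, for every $Q$,*
$$
\mathrm{KL}(Q\|\Pi)\ge k\,I_Q(\mathbf x;V)-\log Z.
$$

*Proof.* Draw $\mathbf x_{1:k}\sim\mathcal D^k$ independently of $\omega\sim Q$. Then
$$
\begin{aligned}
k\,I_Q(\mathbf x;V)&\le I(\mathbf x_{1:k};V_{1:k})\\
&\le\mathbb E\,\mathrm{KL}\big(P_Q(\cdot|\mathbf x_{1:k})\,\|\,\nu/Z\big)\\
&\le\mathbb E\,\mathrm{KL}\big(P_Q(\cdot|\mathbf x_{1:k})\,\|\,P_\Pi(\cdot|\mathbf x_{1:k})\big)+\log Z\\
&\le\mathrm{KL}(Q\|\Pi)+\log Z.
\end{aligned}
$$
The four steps use independence of the images, the variational formula for mutual information, the domination hypothesis and data processing. ∎

An *$N$-threshold readout* is a fixed function of $N$ bits $\mathbf 1\{y_{j(l)}\ge\eta_l\}$, $l=1,\dots,N$. The thresholds $\eta_l\in[-\infty,\infty]$ may be random, independently of everything else.

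**Lemma A.2.** *For an output-invariant prior and an $N$-threshold readout, the hypothesis of Lemma A.1 holds with $Z\le\prod_{t=1}^kS_t(N)$.*

*Proof.* Draw $\omega\sim\Pi$ and an independent Haar matrix $U\in O(m)$. Replacing $W$ by $WU$ preserves the law of the parameters, so we may take $\mathbf y_t=WU\mathbf h_t+\mathbf b$. The vectors $\mathbf h_t$ do not depend on $U$.

Let $E_t$ be the span of the first $\min(t,m)$ coordinate vectors. Gram–Schmidt gives an orthogonal matrix $O$, measurable in $\mathbf h_{1:k}$, such that $O^\top\mathbf h_t\in E_t$ for every $t$. The matrix $U'=UO$ is Haar and is independent of $\omega$, $\mathbf h_{1:k}$ and the thresholds. Writing $F_t$ for the readout used on image $t$, we have
$$
V_t\in\mathcal C_t:=\{F_t(WU'\mathbf u+\mathbf b):\mathbf u\in E_t\}.
$$
The joint law of the sets $\mathcal C_t$ does not depend on $\mathbf x_{1:k}$. Hence
$$
\nu(v_{1:k}):=\Pr(v_t\in\mathcal C_t\text{ for all }t)
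$$
dominates every $P_\Pi(\cdot|\mathbf x_{1:k})$. Its total mass is $\mathbb E\prod_t|\mathcal C_t|$.

It remains to show that $|\mathcal C_t|\le S_t(N)$. Infinite thresholds give constant bits. The other bits have the form $\mathbf 1\{f_l(\mathbf u)\ge0\}$, with $f_l$ affine on $E_t$.

Any $t+1$ of these functions satisfy a relation $\sum_l\alpha_lf_l\equiv c$ with $\alpha\ne0$. After a change of sign, either $c<0$, or $c=0$ and some $\alpha_l<0$. In both cases the pattern "$f_l\ge0$ exactly when $\alpha_l\ge0$" cannot occur. So no $t+1$ bits are shattered, and the Sauer–Shelah lemma allows at most $S_t(N)$ patterns. ∎

### A.2 The three bounds

Fix $Q$ with $L(Q)\le r$.

**Part (i).** Take $V=\mathbf y$, so that $I_Q(\mathbf x;V)\ge\mathsf I(r)$. Two $k$-tuples of images with the same Gram matrix differ by an orthogonal map. By input invariance, $P_\Pi(\cdot|\mathbf x_{1:k})$ therefore depends only on the Gram matrix.

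The entries of that matrix lie in $\{0,\dots,D\}$, so at most $e^{\lambda k(k+1)/2}$ distinct laws occur. Let $\nu$ be their sum. Applying Lemma A.1 and maximising over $k$ gives
$$
\mathrm{KL}(Q\|\Pi)\ge\sum_{t\ge1}(\mathsf I(r)-t\lambda)_+\ge\int_1^\infty(\mathsf I(r)-t\lambda)_+\,dt=\frac{(\mathsf I(r)-\lambda)_+^2}{2\lambda}.
$$

**Inequality (3).** Let $V\sim p_{\mathbf y}$. This is a $D$-threshold readout: take independent $\eta_j$ with $\Pr(\eta_j\le y)=\psi(y)$, which places mass $p_0$ at each of $\pm\infty$. Let $\nu$ be given by Lemma A.2. Jensen's inequality over the latent noise yields
$$
\mathbb E_{\omega\sim\Pi}\exp\Big(-\sum_tL(\omega,\mathbf x_t)\Big)\le P_\Pi(V_{1:k}=\mathbf x_{1:k}\mid\mathbf x_{1:k})\le\nu(\mathbf x_{1:k}).
$$
The Donsker–Varadhan inequality states that $\mathbb E_Qf+\mathrm{KL}(Q\|\Pi)\ge-\log\mathbb E_\Pi e^{-f}$ for bounded $f$. Hence
$$
\sum_t\mathbb E_QL(\omega,\mathbf x_t)+\mathrm{KL}(Q\|\Pi)\ge-\log\nu(\mathbf x_{1:k}).
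$$
Now average over $\mathcal D^k$. Since $\nu/Z$ is a probability distribution, the mean of the right side is at least $kH-\log Z$. Thus
$$
\mathrm{KL}(Q\|\Pi)\ge\sum_{t=1}^k\big(H-r-\log S_t(D)\big).
$$
The summands are nonincreasing in $t$, so the supremum over $k\ge0$ is $\Psi_D(H-r)$.

**Inequality (4).** Put $y_*=\log((1-p_0)/p_0)$. Clipping each logit to $[-y_*,y_*]$ leaves the likelihood unchanged. Divide this interval into $T$ equal cells, and let $V$ round each clipped logit to the midpoint of its cell. This is a $DT$-threshold readout.

The loss is 1-Lipschitz in each logit, so rounding adds at most $Dy_*/T\le\Lambda/T$ to it. Hence $I_Q(\mathbf x;V)\ge\mathsf I(r+\Lambda/T)$. Apply both lemmas and maximise over $k$. ∎

### A.3 The estimates (2)

The first estimate follows from $S_t(N)\le(N+1)^t$ and the integral comparison in part (i).

For the second, put $\ell=\log(eN/u)\ge1$ and $t_0=u/(8\ell)\le N$. The function $t\log(eN/t)$ increases on $(0,N]$. For integers $1\le t\le t_0$, therefore,
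$$
\log S_t(N)\le t\log\frac{eN}t\le\frac u8\Big(1+\frac{\log(8\ell)}\ell\Big)\le\frac u8(1+\log8)\le\frac u2.
$$
It follows that $\Psi_N(u)\ge(t_0-1)u/2$. ∎

## B PROOF OF THEOREM 3.2

Suppose that (1) holds and that $\Lambda B\le r$. Then $L\le r$ and $\widehat R\le B\le1/2$. By maximality of $B$ and continuity,
$$
C+c_n\le n\,\mathrm{kl}(\widehat R\|B)\le-n\log(1-B)\le2nr/\Lambda.
$$
So the event $\mathcal E=\{L\le r,\ C\le c\}$ occurs, where $c=2nr/\Lambda+\log\delta$. Since (1) fails with probability at most $\delta$, it suffices to prove
$$
\Pr(\mathcal E)\le e^{c-K_{\bar\Pi}(r)}.
$$

**Derandomised form.** On $\mathcal E$ we have $dQ/d\Pi\le e^c$. A change of measure gives
$$
\Pr(\mathcal E)\le e^c\,\bar\Pi(L\le r)\le e^{c-K_{\bar\Pi}(r)}.
$$

**Averaged form.** Assume $\Pr(\mathcal E)>0$. Let $\zeta$ collect the seed, the sample and the learner's randomness. Compare two laws of $(\zeta,\omega)$. Under the first, $\zeta$ is conditioned on $\mathcal E$ and $\omega\sim Q_\zeta$. Under the second, $\zeta$ is unconditioned and $\omega\sim\Pi_\zeta$.

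By the chain rule, their KL divergence is at most $c-\log\Pr(\mathcal E)$. The first $\omega$-marginal has loss at most $r$, and the second is $\bar\Pi$. Data processing gives $K_{\bar\Pi}(r)\le c-\log\Pr(\mathcal E)$, as required.

For the last assertion, take $r=H-\lambda-\sqrt{2n\lambda}\le\Lambda/2$. There is nothing to prove if $r<0$. Otherwise Theorem 3.1, together with (2) or with $\mathsf I(r)\ge H-r$, gives $K_{\bar\Pi}(r)\ge n\ge2nr/\Lambda$. ∎

## C PROOF OF THEOREM 3.3

Write $s=s_\phi$ and let $\bar A$ be the posterior mean of $A$. Put $\mathbf u=\mathbf x/\|\mathbf x\|$, with $\mathbf u=0$ when $\mathbf x=0$. By local reparameterisation (Kingma et al., 2015), given $\mathbf x$, the vector $A\mathbf x$ has the law of $\|\mathbf x\|(\bar A\mathbf u+s\boldsymbol\xi)$, with $\boldsymbol\xi$ standard Gaussian.

The other parameters are independent of $A$, so $\mathbf x\to A\mathbf x\to\mathbf y$ is a Markov chain. The norm $\|\mathbf x\|$ takes at most $D+1$ values. With $\Sigma=\mathbb E\,\mathbf u\mathbf u^\top$, the Gaussian maximum-entropy bound gives
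$$
\mathsf I(L(Q))\le\lambda+I(\mathbf x;\bar A\mathbf u+s\boldsymbol\xi)\le\lambda+\tfrac12\log\det(I+\bar A\Sigma\bar A^\top/s^2).
$$
Let $\varsigma_i$ be the singular values of $\bar A\Sigma^{1/2}/s$. Since $\operatorname{tr}\Sigma\le1$,
$$
\sum_i\varsigma_i\le\|\bar A\|_F\|\Sigma^{1/2}\|_F/s\le\|\phi\|/s.
$$
Also $\sup_{t>0}\log(1+t^2)/(2t)=0.4023\ldots$, attained near $t=1.98$. Therefore $\mathsf I(L(Q))\le\lambda+0.403\|\phi\|/s$.

Finally, put $\rho=s^2/\sigma_\phi^2$ and $\Xi=\|\phi\|^2/s^2$. Minimising over $\rho$ gives
$$
2K_\phi=\rho\,\Xi+N_\phi(\rho-1-\log\rho)\ge N_\phi\log(1+\Xi/N_\phi).
$$
Solving for $\Xi$ completes the proof. ∎

## D PROOF OF THEOREM 3.4

We use the geometric Brascamp–Lieb inequality (Ball, 1989) in its Gaussian form. Suppose unit vectors $\mathbf u_i$ in a Euclidean space $E$ and weights $c_i>0$ satisfy $\sum_ic_i\mathbf u_i\mathbf u_i^\top=I_E$. Then, for a standard Gaussian $\mathbf g$ in $E$, a standard normal $g$ and functions $f_i\ge0$,
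$$
\mathbb E\prod_if_i(\langle\mathbf g,\mathbf u_i\rangle)^{c_i}\le\prod_i\big(\mathbb Ef_i(g)\big)^{c_i}.
$$
Its use for Gaussian sections of a cube follows Barthe et al. (2005).

Fix $\mathbf h_{1:k}$ and let $E$ be the orthogonal complement of their span. Put $c_i=\|P_E\mathbf e_i\|^2$, so that $\sum_i(1-c_i)\le k$. Let $G(a)=\Pr(|g|\le a)$, and let $\boldsymbol\xi\in\mathbb R^m$ have independent truncated entries.

Relative to the standard Gaussian on $E^\perp$, the projection of $\boldsymbol\xi$ has density
$$
\frac{\Pr(\mathbf v+\mathbf g\in[-2,2]^m)}{G(2)^m}\le\frac{\prod_{i:\,c_i>0}G(2/\sqrt{c_i})^{c_i}}{G(2)^m}
$$
at $\mathbf v$. Here we applied Brascamp–Lieb with $\mathbf u_i=P_E\mathbf e_i/\sqrt{c_i}$. The $i$th constraint confines $\langle\mathbf g,\mathbf u_i\rangle$ to an interval of length $4/\sqrt{c_i}$, and centred intervals have the largest Gaussian measure.

Set $f(c)=c\log G(2/\sqrt c)$, with $f(0)=0$. With $a=2/\sqrt c\ge2$ and $\varphi$ the standard normal density,
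$$
-f'(c)=-\log G(a)+\frac{a\varphi(a)}{G(a)}.
$$
Both terms decrease in $a\ge2$, and their sum at $a=2$ is $0.1596\ldots$ The logarithm of the density is therefore at most $\sum_i(f(c_i)-f(1))\le0.16k$.

Scaling and adding independent Gaussian noise preserve this domination. The $D$ rows are independent. Hence the law of $(W\mathbf h_t)_{t\le k}$ is at most $e^{0.16kD}$ times its law under independent $\mathcal N(0,\tau^2+\sigma^2)$ entries.

The latter prior is output-invariant, so Lemma A.2 holds with $Z$ multiplied by $e^{0.16kD}$. In Section A.2 this subtracts $0.16D$ from each summand. ∎

## E PROOF OF THEOREM 4.1

Let $W^*\in\mathbb R^{D\times d}$ have row $(i,j)$ equal to $\mathbf e_i^\top$. Under $\Pi$, fix $A=W^{*\top}$, $\mathbf c=0$ and $b_{ij}=\frac12-j$, and let $W=W^*U$ with $U$ Haar on $O(d)$. This prior is output-invariant. Let $Q$ be $\Pi$ conditioned on $\|U-I\|_{\rm op}\le1/M$.

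**The divergence.** On skew-symmetric matrices the exponential map is 1-Lipschitz in operator norm, and it maps the ball of radius $\pi$ onto $SO(d)$. By the volume argument, that ball has a $1/M$-net of size at most $(1+2\pi M)^{\binom d2}\le(7M)^{\binom d2}$. All balls of radius $1/M$ in $O(d)$ have equal Haar measure, and $SO(d)$ has measure $1/2$. Hence
$$
\mathrm{KL}(Q\|\Pi)\le\binom d2\log(7M)+\log2.
$$

**The loss.** We have $\mathbf z\sim\mathcal N(\mathbf a,I_d)$. Put $\boldsymbol\Delta=U\mathbf z-\mathbf a$. Since $\|\mathbf a\|^2\le dM^2$, we get $\mathbb E\|\boldsymbol\Delta\|^2\le2d$.

The logits are $y_{ij}=a_i-j+\frac12+\Delta_i$. In block $i$, the margins $(2x_{ij}-1)y_{ij}$ equal $l+\frac12+\Delta_i$ on the lit pixels and $l+\frac12-\Delta_i$ on the others. Each integer $l\ge0$ occurs at most once in each group.

The unclamped loss $g(u)=\log(1+e^{-u})$ is positive and convex. The block therefore contributes at most
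$$
\int_{\Delta_i}^\infty g+\int_{-\Delta_i}^\infty g=\frac{\pi^2}6+\frac{\Delta_i^2}2,
$$
where we used $\int_0^\infty g=\pi^2/12$ and $g(-u)-g(u)=u$. Clamping adds at most $-\log(1-p_0)\le1/M$ per pixel. Thus $L(Q)\le(\pi^2/6+2)d\le4d$, which proves the rightmost inequality.

**The lower bound.** The middle inequality is (3). For $t\le d$ we have $\log S_t(D)\le t\log(edM/t)\le t\log M+d$. Therefore
$$
\Psi_D(H-4d)\ge\sum_{t=1}^d\big((d-t)\log M-5d\big)=\binom d2\log M-5d^2.\qquad∎
$$

## F PROOF OF THEOREM 4.2

Constants may depend on $M,p_0,\delta$ and $\varepsilon$.

**Part (a).** For each $j$, the pixels $(x_{ij})_{i\le d}$ determine the image. Under any channel, their expected loss is at least $H(\mathbf x|\mathbf y)=d\log2-I(\mathbf x;\mathbf y)$. Summing over $j$ gives $\mathsf I(r)\ge d\log2-r/M$.

Take $r=(1-\varepsilon)D\log2$ and a constant $T$ with $\Lambda/T\le\frac\varepsilon2D\log2$. Then $\mathsf I(r+\Lambda/T)\ge\frac\varepsilon2d\log2$. By (4) and (2), every output-invariant prior has $K_\Pi(r)\ge cD^2$ for large $d$, with $c>0$ independent of the architecture. Theorem 3.2 gives the claim about certificates.

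A minimiser $Q$ of $J_1$ satisfies
$$
\sqrt{\mathrm{KL}(Q\|\Pi)/(2n)}\le J_1(Q)\le J_1(\Pi)=O(1).
$$
Its divergence is thus $O(n)=o(D^2)$, which forces $L(Q)>r$ for large $d$.

**A reference posterior.** Let $Q^*=\mathcal N(\omega^*,\sigma^2I)$. The encoder of $\omega^*$ computes the means $\gamma(2x_{i1}-1)$. Its decoder has the matrix $W^*$ of Section E and zero bias. Thus $\omega^*$ has at most $3D$ nonzero entries, each of size at most $2\gamma$, and
$$
\mathrm{KL}\big(Q^*\|\mathcal N(0,\sigma^2I)\big)=\frac{5\gamma^2d+D}{2\sigma^2}\le6\gamma^4D^2.
$$

Fix an image in the support. Each $z_i$ has mean $\gamma(2\beta_i-1)$ and variance at most $1+\sigma^2(D+1)\le2$. Given $\mathbf z$, the logit $y_{ij}$ has mean $z_i$ and variance $\sigma^2(\|\mathbf z\|^2+1)$, whose expectation is at most $3$. Hence $\operatorname{Var}(y_{ij})\le5$.

By Chebyshev's inequality, the margin is at least $\gamma/2\ge\log(1/p_0)$, except with probability at most $20/\gamma^2\le\varepsilon$. At that margin the pixel loss is minimal. So $\widehat R(Q^*)\le R_0+\varepsilon$ for every sample, and
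$$
\min J_\alpha\le R_0+\varepsilon+2\sqrt{\frac{6\alpha\gamma^4D^2+c_n}{2n}}. \tag{5}
$$

**Part (b).** By (5) with $\alpha=1/D$, a minimiser has $\widehat R(Q)\le R_0+\varepsilon+o(1)$. It remains to bound the gap.

Fix the weights and a pixel $l$, and put $\bar{\mathbf x}=(\mathbf x,1)$. Given the latent noise, $y_l$ is a linear function of $\bar{\mathbf x}$. The pixel loss, divided by $\log(1/p_0)$, is a continuous nonincreasing $[0,1]$-valued function of $(2x_l-1)y_l$. Integrating over its level sets and over the latent noise expresses it as a mixture of indicators
$$
\mathbf 1\{\langle\mathbf v,(2x_l-1)\bar{\mathbf x}\rangle<t\},\qquad \mathbf v\in\mathbb R^{D+1},\quad t\in[-\infty,\infty].
$$
The mixing law does not depend on $\mathbf x$.

For fixed $l$, these indicators form a class of VC dimension at most $D+2$. A class of VC dimension $v$ has expected uniform deviation $O(\sqrt{v/n})$ (Vershynin, 2018, Theorem 8.3.23). Averaging over pixels gives
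$$
\mathbb E\sup_\omega|R(\omega)-\widehat R(\omega)|=O(\sqrt{D/n}),
$$
which proves (b).

**Part (c).** Take $\alpha=1$ in (5).

**Part (d).** We bound the divergence of $Q^*$ from the mixture prior one coordinate at a time. There are at most $4D^2$ coordinates with mean zero. Comparing with the narrow component, each costs at most $-\log(1-1/D)\le2/D$.

There are at most $3D$ other coordinates. Comparing with the wide component, each costs at most $\log D+\log(1/\sigma)+2\gamma^2$. The total is $O(D\log D)$. By Pinsker's inequality, the averaged certificate of $Q^*$ is at most
$$
R_0+\varepsilon+\sqrt{\frac{O(D\log D)+c_n}{2n}}=R_0+\varepsilon+o(1).\qquad∎
$$
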